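# Sharp conditions for the consistent estimation of superhedging prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obłój and Wiesel estimate a superhedging price by maximising over the martingale measures whose density, with respect to some measure in a $p$-Wasserstein ball of radius $\varepsilon_N$ around the empirical law of returns, is at most $k_N$. We determine when this works. In one period the estimator is universally consistent if and only if $k_N\to\infty$ and $k_N\varepsilon_N^p\to0$. Ergodicity suffices, without moment or mixing conditions, and we characterise the admissible Borel payoffs. We then prove that the same estimator is strongly consistent for Markov returns over any number of periods, a case which had been left open. The tuning now depends on an iterated modulus of continuity of the transition kernel, and for bounded returns our condition has the optimal order. Finally, we show that no estimator is consistent over all continuous kernels, even in two periods.

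## 1. Introduction

The superhedging price is the least capital from which a liability can be covered with certainty by trading. It is determined by the events which are possible, however unlikely, and this makes it delicate to estimate.

Consider $d$ assets traded without friction over $T$ periods. Their gross returns $x=(x_1,\dots,x_T)$ have law $P$ on $(\mathbb R^d_+)^T$. The superhedging price of a payoff $g$ is
$$\pi^P(g)=\inf\Big\{c\in\mathbb R:\ \exists H\text{ with }c+\sum_{t=1}^TH_t(x_{1:t-1})(x_t-1)\ge g(x)\ \ P\text{-a.s.}\Big\},$$
where the $H_t$ are Borel. We observe returns $r_1,r_2,\dots$ and form
$$\hat P_N=\frac1N\sum_{n=0}^{N-1}\delta_{(r_{n+1},\dots,r_{n+T})}.$$
Let $\mathcal M$ be the set of martingale measures. For $p\in[1,\infty)$ and a deterministic *tuning* $k_N\in[1,\infty)$, $\varepsilon_N\ge0$, put
$$\hat{\mathcal Q}_N=\{Q\in\mathcal M:\ Q\le k_N\nu\text{ for some }\nu\text{ with }\mathcal W^p(\nu,\hat P_N)\le\varepsilon_N\},\qquad \Pi_N(g)=\sup_{Q\in\hat{\mathcal Q}_N}\mathbb E_Q[g].$$

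For $T=1$ this estimator is due to Obłój and Wiesel [10]. Their main result, [10, Theorem 3.6], gives its consistency when $g$ is bounded and continuous, or Lipschitz and bounded below. It assumes moment conditions, a quantitative mixing condition, and a radius large enough for the ball to contain $P$ with high probability. It also needs $k_N\to\infty$ and $k_N\varepsilon_N\to0$. Several periods are treated in [10, Section 7] for i.i.d. returns only. The Markov case is left open there, with the suggestion that it may call for a modified empirical measure.

Such a modification, the adapted empirical measure, is constructed in [1] and converges in adapted Wasserstein distance. Bounds on this distance by the ordinary Wasserstein distance are given in [3]. These results do not settle the question, because the superhedging price is discontinuous in the adapted distance [2]. When the conditional supports are known, the price can be computed by iterating concave envelopes [4]. Their statistical estimation is raised as a question in [7], and the recent work [14] fits them to data without claiming consistency. We know of no later improvement of [10, Theorem 3.6].

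We improve that theorem in two ways. Both start from the observation that $\varepsilon_N$ acts only through the *effective radius*
$$\tau_N:=k_N^{1/p}\varepsilon_N .$$

First, in one period we replace its sufficient conditions by necessary and sufficient ones. The tuning must satisfy $k_N\to\infty$ and $\tau_N\to0$, and the payoff must satisfy a hedging inequality. No moments or mixing rates are needed, and the ball need not contain $P$. We also find the limit when $\tau_N\to\tau>0$ and obtain finite-sample upper confidence bounds.

Second, we prove consistency for Markov returns and every $T$, keeping the ordinary empirical measure. If returns are bounded and the kernel is $\alpha$-Hölder, the condition $\tau_N\to0$ becomes
$$k_N\tau_N^{\alpha^{T-1}}\to0,$$
together with a lower bound on $\tau_N$. Consistency can fail as soon as this sequence is unbounded. A single tuning serves all Hölder kernels, but no estimator of any kind serves all continuous kernels.

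Section 2 treats one period and Section 3 treats several. Short proofs accompany the statements, and the longer ones are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for an open ball and $x_{1:t}=(x_1,\dots,x_t)$. The symbol $1$ also denotes $(1,\dots,1)$. The set $\mathcal M$ consists of the laws $Q$ on $(\mathbb R_+^d)^T$ with $\mathbb E_Q[x_t\mid x_{1:t-1}]=1$ for all $t$; they satisfy $\mathbb E_Q|x|\le dT$. We set $\sup\emptyset=-\infty$.

A *payoff* is a real Borel function with $g\ge-C(1+|x|)$ for some $C$. We write $g\in\mathcal G$ if for every $\eta>0$ there is a Lipschitz $f$ with $|g-f|\le\eta(1+|x|)$. The vector space $\mathcal G$ contains all uniformly continuous functions, these being uniform limits of Lipschitz ones. By a cut-off, it also contains all continuous functions which are $o(|x|)$ at infinity.

## 2. The Wasserstein estimator in one period

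### 2.1. The effective radius

In the definition of $\hat{\mathcal Q}_N$, mass is first transported and then reweighted. The two operations can be exchanged, for every $T$. The factor $k^{1/p}$ is familiar from Wasserstein bounds for Average Value at Risk [11, 13].

**Lemma 2.1.** *A measure $Q\in\mathcal M$ belongs to $\hat{\mathcal Q}_N$ if and only if $\mathcal W^p(R,Q)\le\tau_N$ for some probability measure $R\le k_N\hat P_N$.*

*Proof.* Let $Q\le k_N\nu$ with $\nu$ in the ball, and let $\gamma$ be an optimal coupling of $\hat P_N$ and $\nu$. The probability measure $\frac{dQ}{d\nu}(y)\gamma(dx,dy)$ has second marginal $Q$, first marginal at most $k_N\hat P_N$, and cost at most $k_N\varepsilon_N^p$.

Conversely, given $R$, put $\nu=\hat P_N-R/k_N+Q/k_N$. Then $Q\le k_N\nu$. Transporting $R/k_N$ to $Q/k_N$ and leaving the remaining mass in place costs at most $\tau_N^p/k_N=\varepsilon_N^p$. ∎

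### 2.2. Consistency

In the remainder of this section $T=1$, $S=\operatorname{supp}P$ and $d_S=\operatorname{dist}(\cdot,S)$.

**Assumption 2.2.** The law of $(r_n)$ is absolutely continuous with respect to that of a stationary ergodic sequence with marginal $P$. The measure $P$ admits no arbitrage, which means that $1\in\operatorname{ri}\operatorname{conv}S$ [8, Section 1.5].

The relevant condition on the payoff is the following.

> **(C)** For every real $c>\pi^P(g)$ there are $H\in\mathbb R^d$ and $\lambda\ge0$ such that $g(x)\le c+H(x-1)+\lambda d_S(x)^p$ for all $x\in\mathbb R_+^d$.

For $\tau\ge0$ we also define
$$\pi_\tau(g)=\sup\{\mathbb E_Q[g]:\ Q\in\mathcal M,\ \mathbb E_Q[d_S^p]\le\tau^p\}.$$

**Theorem 2.3.** *Let Assumption 2.2 hold and let $g$ be a payoff.*

1. *If $k_N\to\infty$, $\tau_N\to0$ and (C) holds, then $\Pi_N(g)\to\pi^P(g)$ a.s.*
2. *Condition (C) holds for all $g\in\mathcal G$. If $S$ is bounded, it holds for all continuous payoffs with $g\le C(1+|x|^p)$.*
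3. *If (C) fails, there is a tuning with $k_N\to\infty$ and $\tau_N\to0$ for which $\Pi_N(g)$ does not converge to $\pi^P(g)$ in probability.*
4. *If $k_N\to\infty$ and $\tau_N\to\tau\in(0,\infty)$, then $\Pi_N(g)\to\pi_\tau(g)$ a.s.*

The first two parts contain [10, Theorem 3.6], since $k_N\varepsilon_N\to0$ implies $k_N\varepsilon_N^p\to0$. The conditions on the tuning cannot be relaxed further.

**Corollary 2.4.** *A tuning makes $\Pi_N(g)$ consistent in probability for all arbitrage-free i.i.d. returns and all bounded Lipschitz $g$ if and only if $k_N\to\infty$ and $k_N\varepsilon_N^p\to0$.*

*Proof.* Only necessity remains. Let $P\in\mathcal M$ be uniform on $S=[0,2]^d$, so that $\mathcal W^p(\hat P_N,P)\to0$ a.s.

Suppose that $\tau_N\ge\tau>0$ along a subsequence. Mix $P$ with a small amount of a compactly supported martingale measure charging the complement of $S$. This gives $Q\in\mathcal M$ with $\mathcal W^p(Q,P)<\tau$ and $\mathbb E_Q[d_S\wedge1]>0$. By Lemma 2.1 with $R=\hat P_N$, eventually $Q\in\hat{\mathcal Q}_N$ along the subsequence. Since $\pi^P(d_S\wedge1)=0$, consistency fails.

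Suppose next that $\tau_N\to0$ and that $k_N\le k$ along a subsequence. The payoff $g=(1-|x-1|/\rho)^+$ has price $1$. Along the subsequence, $\Pi_N(g)\le k\mathbb E_{\hat P_N}[g]+\tau_N/\rho\to k\mathbb E_P[g]$, which is less than $1$ for small $\rho$. ∎

**Example 2.5.** Let $d=1$. For $P=\delta_1$ and $g=(x-1)^2$, the pair in [10, Example 3.9], condition (C) holds exactly when $p\ge2$. The digital payoff $\mathbf 1_{\{x\le1/2\}}$ satisfies (C) when $P$ is uniform on $[0,2]$. It violates (C) when $P$ is uniform on $[1/2,3/2]$: its price is then $0$, while the inequality in (C) at the two endpoints forces $c\ge1/2$.

### 2.3. Financial robustness and convergence rates

A risk manager wants an estimate which errs upwards. This is obtained in [10, Corollary 3.7] when martingale measures with uniformly bounded densities suffice to compute the price. The larger values of $k_N$ now available give it for all payoffs, under a condition which is standard in support estimation [5].

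**Proposition 2.6.** *Let the returns be i.i.d. and arbitrage-free, with $P(B(x,u))\ge au^b$ for $x\in S$ and $u\in(0,1]$, where $a,b>0$. Let $\beta\in(0,1)$ and suppose that*
$$\tau_N=\Big(\frac{8\log((d+2)/\beta)}{aN}\Big)^{1/b}\le1,\qquad k_N\ge\frac2{a\tau_N^b}.$$
*For every payoff $g$, we have $\Pi_N(g)\ge\pi^P(g)$ with probability at least $1-\beta$. If $g$ is $\ell$-Lipschitz and $H$ superhedges it from the capital $\pi^P(g)$, then $\Pi_N(g)\le\pi^P(g)+(\ell+|H|)\tau_N$ a.s.*

**Remark 2.7.** For $b=d$ the rate $N^{-1/d}$ is optimal. Let $P_0$ be uniform on $[0,2]^d$ and $P_1$ uniform on $[0,2]^d\cup[2,2+N^{-1/d}]^d$. Both satisfy the hypothesis with $a$ depending only on $d$. The payoff $\operatorname{dist}(\cdot,[0,2]^d)$ has price $0$ under $P_0$ and at least $N^{-1/d}/3$ under $P_1$. As $P_1^{\otimes N}\ge e^{-1/2}P_0^{\otimes N}$, no estimator has error $o(N^{-1/d})$ in probability under both.

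## 3. Multiperiod results for Markov returns

Now let $T\ge2$. If returns have a continuous law, the first return determines the whole path under $\hat P_N$, so $\hat P_N$ carries no martingale measure. The transport in Lemma 2.1 repairs this by merging nearby histories. However, merging can bring together two futures which are never both possible, and reweighting then magnifies the error. The tuning has to balance these effects.

### 3.1. Consistency

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We write $\omega_t$ for its $t$-fold iterate, with $\omega_0(u)=u$. Each $\omega_t$ is a modulus, and every modulus satisfies
$$\omega(u)\ge u\quad(u\le1),\qquad \omega(\lambda u)\le\lambda\omega(u)\quad(\lambda\ge1).\tag{3.1}$$

**Assumption 3.1.** The returns form a time-homogeneous Markov chain on a Borel set $E\subseteq\mathbb R^d_+$, with kernel $K$ and an ergodic invariant law $\mu$. The initial law is absolutely continuous with respect to $\mu$, and $E\subseteq\operatorname{supp}\mu$. With $S(x)=E\cap\operatorname{supp}K(x,\cdot)$ and $A=\operatorname{aff}E$, the following hold.

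- **(a)** $1\in A$, and there is $\kappa\in(0,1]$ with $A\cap B(1,\kappa)\subseteq\operatorname{conv}S(x)$ for all $x\in E$.
- **(b)** There are $L\ge1$ and a modulus $\omega$ such that $|Kf(x)-Kf(x')|\le L\omega(|x-x'|)$ for all $x,x'\in E$ and all $1$-Lipschitz $f$ with values in $[0,1]$.
- **(c)** The function $D(y)=\sup_{x\in E}\operatorname{dist}(y,S(x))$ belongs to $L^q(\mu)$ for some $q\in(1,\infty]$.

We take $P=\mu\otimes K\otimes\dots\otimes K$, the stationary law of $T$ consecutive returns.

**Remark 3.2.** Condition (a) is a uniform no-arbitrage condition. It gives $D(y)\le|y|+d$, so any moment of order $q>1$ implies (c). One may take $q=\infty$ if $E$ is bounded or if $S(x)=E$ for all $x$. Condition (b) holds with $\omega(u)=u^\alpha$ when $r_{n+1}=F(r_n,\xi_{n+1})$, the noise is i.i.d. and $F$ is uniformly $\alpha$-Hölder in its first argument. For i.i.d. returns with $E=\operatorname{supp}\mu$, the whole assumption reduces to no-arbitrage.

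**Theorem 3.3.** *Let $T\ge2$ and let Assumption 3.1 hold. Suppose that*
$$k_N\to\infty,\qquad \frac{N\tau_N^{d(T-1)}}{\log N}\to\infty,\qquad k_N^{\frac{q+1}{q-1}}\,\omega_{T-1}(\tau_N)\to0,\tag{3.2}$$
*where the exponent is $1$ if $q=\infty$. Then $\Pi_N(g)\to\pi^P(g)$ a.s. for every $g\in\mathcal G$. If $E$ is bounded, this also holds for every continuous payoff with $g\le C(1+|x|^p)$.*

For instance, $k_N=1+\log N$ and $\tau_N=N^{-1/(dT)}$ work for every Hölder kernel and every $q>1$, without knowledge of any constant. The theorem covers European and Asian puts, which are bounded and continuous. The corresponding calls follow by put–call parity.

### 3.2. Sharpness and the need for a modulus

For bounded returns, the last condition in (3.2) has the optimal order for every modulus and every horizon.

**Theorem 3.4.** *Let $d=1$, $T\ge2$, and let $\omega$ be a modulus. Consider any tuning with $\tau_N\to0$, $N\tau_N\to\infty$ and*
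$$\sup_Nk_N\,\omega_{T-1}(\tau_N)=\infty.$$
*There are a bounded Lipschitz $g$ and a uniformly ergodic chain on a bounded set, satisfying Assumption 3.1 with this $\omega$, such that $\Pi_N(g)$ does not converge to $\pi^P(g)$ in probability.*

For Lipschitz kernels the decisive quantity is therefore $k_N^{1+1/p}\varepsilon_N$, and the one-period requirement $k_N\varepsilon_N\to0$ of [10] is no longer enough. We do not decide the borderline case in which $k_N\omega_{T-1}(\tau_N)$ is bounded but does not vanish. Nor do we claim that the second condition in (3.2), or the exponent for finite $q$, is optimal.

The dependence on $\omega$ cannot be removed by changing the estimator.

**Theorem 3.5.** *Let $d=1$ and $T=2$. There are a compact set $E$ and a bounded Lipschitz $g$ with the following property. No sequence of Borel estimators $\hat\theta_N(r_1,\dots,r_N)$ converges in probability to $\pi^P(g)$ for every uniformly ergodic chain on $E$ which satisfies Assumption 3.1 with some modulus. This remains so if the kernels are required to be continuous in total variation.*

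## Appendix A. Auxiliary results and proofs

### A.1. Proofs for Section 2

We use the usual duality for concave envelopes, in a form which tolerates perturbation of the atoms.

**Lemma A.1.** *Let $\Gamma\subseteq\mathbb R^d\times\mathbb R$ have projection $F$ on $\mathbb R^d$, with $1\in\operatorname{ri}\operatorname{conv}F$. Put $A=\operatorname{aff}F$ and $v(\Gamma)=\sup\{v:(1,v)\in\operatorname{conv}\Gamma\}$.*

1. *If $v(\Gamma)<\infty$, there is $H\in A-1$ with $v\le v(\Gamma)+H(y-1)$ for all $(y,v)\in\Gamma$.*
2. *If $c<v(\Gamma)$, there are finitely many $(y_i,v_i)\in\Gamma$ and $\rho>0$ with the following property. Whenever $y_i'\in A\cap B(y_i,\rho)$ for all $i$, there are probability weights $w_i'$ with $\sum w_i'y_i'=1$ and $\sum w_i'(v_i-\rho)>c$.*

*Proof.* (1) The function $y\mapsto\sup\{v:(y,v)\in\operatorname{conv}\Gamma\}$ is concave on $\operatorname{conv}F$ and finite at the relative interior point $1$. It is therefore finite throughout and has a supergradient at $1$.

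(2) Take a convex combination with $\sum w_iy_i=1$ and $\sum w_iv_i>c$. Each point of $F$ has positive weight in some convex representation of $1$. Mixing in small amounts of such representations, we may assume that all $w_i>0$ and that the $y_i$ affinely span $A$.

The linear map $w\mapsto(\sum w_i,\sum w_i(y_i'-1))$ is then onto $\mathbb R\times(A-1)$ at $y'=y$. Near $y$ it has a right inverse depending continuously on $y'$. So $(1,0)$ has a preimage $w'$ which tends to $w$ as $y'\to y$, and it suffices to take $\rho$ small. ∎

*Proof of Theorem 2.3.* Almost surely all observations lie in $S$. Lemma 2.1 then gives
$$\Pi_N(g)\le\pi_{\tau_N}(g).\tag{A.1}$$

*Part 1.* Under (C) we have $\pi_\tau(g)\le c+\lambda\tau^p$. Hence $\limsup\Pi_N(g)\le\pi^P(g)$.

For the lower bound, let $\Gamma$ be the support of the law of $(x,g(x))$ under $P$. Its projection is a dense subset of $S$, so Lemma A.1 applies with $A=\operatorname{aff}S$. Its first part gives $\pi^P(g)\le v(\Gamma)$. Fix $c<\pi^P(g)$ and take $(y_i,v_i)$ and $\rho$ from its second part. The sets
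$$B_i=\{x\in S\cap B(y_i,\rho):g(x)>v_i-\rho\}$$
have positive $P$-measure. By the ergodic theorem, a.s. $\hat P_N(B_i)\ge1/k_N$ for all $i$ and all large $N$.

Let $y_i'$ be the mean of $\hat P_N(\cdot\mid B_i)$ and put $Q=\sum w_i'\hat P_N(\cdot\mid B_i)$. Then $Q\in\mathcal M$, $Q\le k_N\hat P_N$ and $\mathbb E_Q[g]>c$. Letting $c\uparrow\pi^P(g)$ along a sequence proves part 1.

*Part 2.* Let $g$ be continuous and $c>c'>\pi^P(g)$. There is $H$ with $g\le c'+H(x-1)$ on all of $S$. If $g$ is $\ell$-Lipschitz, then
$$g(x)\le c'+H(x-1)+(\ell+|H|)d_S(x),\qquad x\in\mathbb R_+^d.\tag{A.2}$$
Since $u\le\eta+\eta^{1-p}u^p$ for all $\eta>0$, condition (C) follows.

For $g\in\mathcal G$, take a Lipschitz $f$ with $|g-f|\le\eta(1+d)+\eta\sum_i(x^i-1)$. Condition (C) for $f$ gives the required inequality for $g$ whenever $c>\pi^P(g)+2\eta(1+d)$, and $\eta$ is arbitrary.

Finally, let $S$ be compact. The function $g-c-H(x-1)$ is negative on a neighbourhood of $S$. Outside this neighbourhood, the growth bound makes it at most a multiple of $d_S^p$.

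*Part 4.* The function $\phi(s)=\pi_{s^{1/p}}(g)$ is concave, non-decreasing and greater than $-\infty$ on $[0,\infty)$. On $(0,\infty)$ it is thus either identically $+\infty$, or finite and continuous. With (A.1), this gives $\limsup\Pi_N(g)\le\pi_\tau(g)$.

Let $c<\pi_\tau(g)$. By the same dichotomy there is $Q\in\mathcal M$ with $\mathbb E_Q[g]>c$ and $\mathbb E_Q[d_S^p]<\tau^p$. The mean of an integrable random vector lies in the convex hull of its range. Applying this to $(x,d_S^p,g\wedge m)$ for large $m$, we may assume that $Q=\sum w_i\delta_{y_i}$ is finitely supported.

Let $z_i$ be a point of $S$ nearest to $y_i$, and put $R=\sum w_i\hat P_N(\cdot\mid B(z_i,\rho))$. For a small fixed $\rho$, a.s. for all large $N$,
$$R\le k_N\hat P_N,\qquad \mathcal W^p(R,Q)\le\mathbb E_Q[d_S^p]^{1/p}+\rho\le\tau_N.$$
Thus $Q\in\hat{\mathcal Q}_N$ and $\Pi_N(g)>c$.

*Part 3.* We first show that $\phi(0+)\le\pi^P(g)$ implies (C). Given $c>\pi^P(g)$, choose $s>0$ with $\phi(s)\le c$ and a supergradient $\lambda\ge0$ of $\phi$ at $s$. Every finitely supported $Q\in\mathcal M$ satisfies
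$$\mathbb E_Q[g]\le\phi(\mathbb E_Q[d_S^p])\le c+\lambda\mathbb E_Q[d_S^p].$$
Lemma A.1(1), applied to the graph of $g-\lambda d_S^p$ over $\mathbb R^d_+$, now gives (C).

So if (C) fails, there is $c$ with $\pi^P(g)<c<\pi_{1/j}(g)$ for all $j$. Take $k_N=N$. By part 4 there are $N_1<N_2<\cdots$ such that, for $N\ge N_j$, the estimator with effective radius $1/j$ exceeds $c$ with probability at least $1/2$. Put $\tau_N=1/j$ for $N_j\le N<N_{j+1}$. ∎

*Proof of Proposition 2.6.* Let $c<\pi^P(g)$. Apply Lemma A.1(1) to the graph of $g$ over $S$, and then Carathéodory's theorem. This gives $Q=\sum w_i\delta_{y_i}\in\mathcal M$ with at most $d+2$ atoms, all in $S$, and $\mathbb E_Q[g]>c$.

By Chernoff's bound, all the balls $B(y_i,\tau_N)$ have empirical mass at least $a\tau_N^b/2\ge1/k_N$, except with probability at most $(d+2)e^{-Na\tau_N^b/8}=\beta$. On this event Lemma 2.1, with $R=\sum w_i\hat P_N(\cdot\mid B(y_i,\tau_N))$, shows that $\Pi_N(g)>c$. Now let $c\uparrow\pi^P(g)$. The upper bound follows from (A.1) and (A.2) with $c'=\pi^P(g)$. ∎

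### A.2. Proofs for Section 3.1

Let the hypotheses of Theorem 3.3 hold. They imply $\tau_N\to0$. Until the last proof of this subsection, $g$ is $\ell$-Lipschitz. At time zero we use the conventions $S(x_0)=E$ and $K(x_0,\cdot)=\mu$. Constants $C$ do not depend on $N$ or on the state.

Testing (b) with a tent function gives the following fact.

> **(L)** If $y\in S(x)$ and $\rho>0$, then $K(x',B(y,\rho))$ is bounded away from zero for $x'\in E$ near $x$. In particular, $S(x')$ meets $B(y,\rho)$ for such $x'$.

Put $V_T=g$ on $E^T$, and define backwards
$$V_t(x_{1:t})=v\big(\{(y,V_{t+1}(x_{1:t},y)):y\in S(x_t)\}\big),\qquad x_{1:t}\in E^t.$$

**Lemma A.2.** *Each $V_t$ is finite and lower semicontinuous, and $V_0=\pi^P(g)$. There are vectors $H_{t+1}(x_{1:t})$, of norm at most $C$, such that*
$$V_{t+1}(x_{1:t},y)\le V_t(x_{1:t})+H_{t+1}(x_{1:t})(y-1),\qquad y\in S(x_t).\tag{A.3}$$

*Proof.* On $\mathbb R^d_+$ we have $|y-1|\le\sigma(y):=d+\sum_iy^i$. Since $\sigma$ is affine and $\sigma(1)=2d$, backward induction gives
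$$|V_t(x_{1:t})-g(x_{1:t},1,\dots,1)|\le2d\ell(T-t).$$
Lemma A.1(1) yields (A.3) with some $H\in A-1$. Thus $H(y-1)\ge-4d\ell T-\ell\sigma(y)$ on $S(x_t)$, and hence on its convex hull. If $H\ne0$, evaluating at $y=1-\kappa H/(2|H|)$ gives $|H|\le14d\ell T/\kappa$.

Suppose that $V_{t+1}$ is lower semicontinuous and $c<V_t(x)$. Take $(y_i,v_i)$ and $\rho$ from Lemma A.1(2). By (L), for all $x'$ near $x$ there are $y_i'\in S(x_t')\cap B(y_i,\rho)$ with $V_{t+1}(x',y_i')>v_i-\rho$. So $V_t(x')>c$, and $V_t$ is lower semicontinuous.

Let $(W_t)$ be the wealth of a superhedge, and suppose that $W_{t+1}\ge V_{t+1}$ a.s. For almost every $x_{1:t}$, this inequality holds for $K(x_t,\cdot)$-almost every $x_{t+1}$. Its left side is affine in $x_{t+1}$ and its right side is lower semicontinuous, so it holds on all of $S(x_t)$. Hence $W_t\ge V_t$ a.s., and by induction $\pi^P(g)\ge V_0$.

For the converse, note that (a) excludes arbitrage in each period. The superhedging duality [8, Chapters 5 and 7] therefore gives
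$$\pi^P(g)=\sup\{\mathbb E_Q[g]:Q\in\mathcal M,\ Q\sim P\}.\tag{A.4}$$
It applies to every payoff of linear growth, since such a payoff becomes non-negative after adding a replicable claim. For $Q$ as in (A.4), integrate (A.3) against the conditional law of $x_{t+1}$ given $x_{1:t}$. This shows that $(V_t)$ is a $Q$-supermartingale, so $\pi^P(g)\le V_0$. ∎

The hedge in (A.3) may be very irregular, so it cannot be applied to a perturbed path. We apply it instead to a nearby possible path, selected from a discretisation of the perturbed one. Lifting hedges from discretised paths goes back to [6], and averaging over shifts of a grid to [9].

**Lemma A.3.** *Almost surely, $\limsup\Pi_N(g)\le V_0$.*

*Proof. Step 1: the nearby path.* Fix a dense sequence in $E$ and in each $S(x)$. For $h\in(0,1]$ and $u\in[0,1)$, define the coordinatewise rounding $[y]_u=h(\lfloor y/h+u\rfloor-u)$.

Given $y\in(\mathbb R^d_+)^T$, let $z_t=z_t(u,y)$ be the first element of the sequence in $S(z_{t-1})$ such that
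$$|z_t-[y_t]_u|<\operatorname{dist}([y_t]_u,S(z_{t-1}))+h.$$
The map $z_t$ is Borel and takes countably many values. It depends on $y$ only through $[y_1]_u,\dots,[y_t]_u$. With $\delta_t(u,y)=\operatorname{dist}(y_t,S(z_{t-1}))$ and $c_0=2\sqrt d+1$, we have
$$|y_t-z_t|\le\delta_t(u,y)+c_0h.\tag{A.5}$$
Sum (A.3) along $z$, and use the Lipschitz property and the bound on $H$. This gives
$$g(y)\le V_0+\sum_tH_t(z_{1:t-1})(y_t-1)+Ch+C\sum_t\delta_t(u,y).\tag{A.6}$$
For each $u$, the strategy in (A.6) is bounded, Borel and predictable in $y$. Its gains have mean zero under every $Q\in\mathcal M$.

*Step 2: comparison with the data.* Let $Q\in\hat{\mathcal Q}_N$. By Lemma 2.1 there is a pair $(X,Y)$ such that $Y\sim Q$, the law of $X$ is at most $k_N\hat P_N$, and $\mathbb E|X-Y|\le\tau_N$. Let $U$ be independent and uniform on $[0,1)$. A union bound over the coordinates shows that $[X]_U\ne[Y]_U$ has probability at most $C\tau_N/h$.

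For every $M\ge1$,
$$\delta_t(U,Y)\le|X_t-Y_t|+D(X_t)\mathbf 1_{\{D(X_t)>M\}}+M\mathbf 1_{\{[X]_U\ne[Y]_U\}}+M(\delta_t(U,X)\wedge1).$$
Indeed, the distance from $X_t$ to $S(z_{t-1}(U,Y))$ is at most $D(X_t)$, and it equals $\delta_t(U,X)$ when the roundings agree. Put $\Delta_h(x)=\int_0^1\sum_t(\delta_t(u,x)\wedge1)\,du$. Taking expectations in (A.6), we get
$$\Pi_N(g)\le V_0+C\Big(h+\frac{M\tau_N}h+Mk_N\mathbb E_{\hat P_N}[\Delta_h]+k_N\sum_t\mathbb E_{\hat P_N}\big[D(x_t)\mathbf 1_{\{D(x_t)>M\}}\big]\Big).\tag{A.7}$$

*Step 3: the size of $\Delta_h$.* Let $x$ follow the chain from any fixed $x_1\in E$. Fix $u$ and put $e_t=\mathbb E[\delta_t(u,x)\wedge1]$, so that $e_1=0$. The function $f=\operatorname{dist}(\cdot,S(z_t))\wedge1$ satisfies $Kf(z_t)=0$. By (b) and (A.5),
$$\mathbb E[\delta_{t+1}\wedge1\mid x_{1:t}]\le1\wedge L\omega(|x_t-z_t|)\le L\omega\big((\delta_t\wedge1)+c_0h\big).$$
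Jensen's inequality gives $e_{t+1}\le L\omega(e_t+c_0h)$. By (3.1) and induction, $e_t\le C\omega_{t-1}(h)\le\theta:=C\omega_{T-1}(h)$.

The variables $\xi_n=\Delta_h(r_{n+1},\dots,r_{n+T})/T$ therefore lie in $[0,1]$ and satisfy $\mathbb E[e^{\xi_n}\mid r_{1:n+1}]\le1+2\theta$. Condition successively within each residue class of $n$ modulo $T$, and then use convexity of the exponential. We obtain
$$\mathbb E\exp\Big(\frac1T\sum_{n<N}\xi_n\Big)\le e^{2N\theta}.$$
By Markov's inequality and the Borel–Cantelli lemma, for any deterministic sequence $h_N\in(0,1]$, a.s. for all large $N$,
$$\mathbb E_{\hat P_N}[\Delta_{h_N}]\le C\Big(\omega_{T-1}(h_N)+\frac{\log N}N\Big).\tag{A.8}$$

*Step 4: choice of parameters.* If $q=\infty$, take $M=1\vee\|D\|_{L^\infty(\mu)}$. The last term in (A.7) then vanishes a.s. Otherwise take $M=k_N^{1/(q-1)}\to\infty$. Then $k_ND\mathbf 1_{\{D>M\}}\le D^q\mathbf 1_{\{D>M\}}$. The ergodic theorem, applied at each fixed truncation level, shows that the last term tends to zero a.s.

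In both cases, put
$$a_N=\big(M^2k_N\omega_{T-1}(\tau_N)\big)^{1/2}\to0,\qquad h_N=M\tau_N/a_N.$$
For large $N$, (3.1) gives
$$h_N\le a_N,\qquad \frac{M\tau_N}{h_N}=a_N,\qquad Mk_N\omega_{T-1}(h_N)\le a_N,\qquad \frac{Mk_N\log N}N\le a_N^2\frac{\log N}{N\tau_N}.$$
All four tend to zero by (3.2). The claim follows from (A.7) and (A.8). ∎

For the lower bound we show that $\hat{\mathcal Q}_N$ contains enough reweightings of a rounded empirical measure, of the kind introduced in [1].

**Lemma A.4.** *Almost surely, $\liminf\Pi_N(g)\ge V_0$.*

*Proof.* Partition $E$ by a grid of cubes of side $\tau_N/\sqrt{dT}$. Let $\varphi_N$ map each non-empty cell to a fixed point of that cell, and let $\bar P_N$ be the image of $\hat P_N$ when $\varphi_N$ is applied at each date. Every path moves by at most $\tau_N$. If $Q=f\bar P_N$ with $f\le k_N$, then $Q$ is the image of $(f\circ\varphi_N)\hat P_N$. So by Lemma 2.1,
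$$\{Q\in\mathcal M:Q\le k_N\bar P_N\}\subseteq\hat{\mathcal Q}_N.\tag{A.9}$$

A *node* of level $t$ is a point $\zeta\in E^t$ with positive mass $m_N(\zeta)=\bar P_N(x_{1:t}=\zeta)$. Call it *$(c,J)$-good* if there is a probability measure $Q\le J\bar P_N(\cdot\mid x_{1:t}=\zeta)$ such that $\mathbb E_Q[g]\ge c$ and $\mathbb E_Q[x_s\mid x_{1:s-1}]=1$ for all $s>t$.

*Claim.* For $x\in E^t$ and $c<V_t(x)$, there are a deterministic neighbourhood $O$ of $x$ in $E^t$ and a constant $J$ such that the total mass of the nodes in $O$ which are not $(c,J)$-good tends to zero a.s.

At level zero there is one node, of mass one. So the claim for $t=0$, together with (A.9) and $k_N\to\infty$, proves the lemma. For $t=T$ the claim holds by continuity of $g$. We now pass from $t+1$ to $t$.

Take $y_i\in S(x_t)$, $v_i=V_{t+1}(x,y_i)$ and $\rho$ from Lemma A.1(2). Apply the induction hypothesis at each $(x,y_i)$, with the value $v_i-\rho$. We obtain a common $J$ and neighbourhoods containing $O_0\times(E\cap B(y_i,2s))$, where $O_0$ is a neighbourhood of $x$ and $0<2s\le\rho$.

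Write $\zeta_n=(\varphi_N(r_{n+1}),\dots,\varphi_N(r_{n+t}))$ and $B_i=B(y_i,s)$. By (L) and $\tau_N\to0$, there are $b>0$ and a bounded neighbourhood $O\subseteq O_0$ of $x$ such that, for large $N$,
$$\zeta_n\in O\quad\Longrightarrow\quad K(r_{n+t},B_i)\ge3b\ \text{ for all }i.$$
For $t=0$, the term $K(r_{n+t},B_i)$ is to be read as $\mu(B_i)$, here and below. Put
$$Z_i(\zeta)=\frac1N\sum_{n<N}\mathbf 1_{\{\zeta_n=\zeta\}}\big(\mathbf 1_{B_i}(r_{n+t+1})-K(r_{n+t},B_i)\big).$$

We have $\sum_{\zeta\in O}|Z_i(\zeta)|\to0$ a.s. For $t=0$ this is the ergodic theorem. For $t\ge1$, the variables $\zeta_n$ can take at most $C\tau_N^{-dt}=o(N)$ values in $O$. For each choice of signs indexed by these values, $N\sum_\zeta\pm Z_i(\zeta)$ is a sum of martingale differences bounded by one. By Azuma's inequality and a union bound, $\sum_{\zeta\in O}|Z_i(\zeta)|>\eta$ has probability at most $2^{o(N)}e^{-N\eta^2/2}$, which is summable.

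Discard a node $\zeta\in O$ if, for some $i$, one of the following holds:

- $|Z_i(\zeta)|>bm_N(\zeta)$;
- the nodes $(\zeta,y)$ with $y\in B(y_i,2s)$ which are not $(v_i-\rho,J)$-good have total mass greater than $bm_N(\zeta)$.

By the preceding paragraph and the induction hypothesis, the discarded mass tends to zero a.s.

Let $\zeta\in O$ be a remaining node, with $N$ large. For each $i$, the nodes $(\zeta,y)$ with $y\in B(y_i,2s)$ have total mass at least $2bm_N(\zeta)$. The good ones among them have mass at least $bm_N(\zeta)$. Average the measures witnessing their goodness, in proportion to their masses. This gives a probability measure
$$Q_i\le(J/b)\,\bar P_N(\cdot\mid x_{1:t}=\zeta)\quad\text{with}\quad\mathbb E_{Q_i}[g]\ge v_i-\rho.$$
It satisfies the martingale constraints at dates after $t+1$, since these are linear in the measure. Moreover $y_i'=\mathbb E_{Q_i}[x_{t+1}]$ lies in $A\cap B(y_i,\rho)$. With the weights from Lemma A.1(2), the measure $\sum w_i'Q_i$ shows that $\zeta$ is $(c,J/b)$-good. ∎

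*Proof of Theorem 3.3.* Lemmas A.2–A.4 prove the result for Lipschitz payoffs, and show that $\hat{\mathcal Q}_N$ is eventually non-empty. If $|g-f|\le\eta(1+|x|)$, the expectations of $g$ and $f$ under any $Q\in\mathcal M$ differ by at most $\eta(1+dT)$. By (A.4), the result extends to $\mathcal G$.

If $E$ is bounded, choose a continuous, compactly supported $\chi$ with values in $[0,1]$, equal to one within distance one of $E^T$. Then $g\chi\in\mathcal G$ has the same price as $g$, and $|g-g\chi|\le\lambda\operatorname{dist}(\cdot,E^T)^p$ for some $\lambda$. By Lemma 2.1, the two estimators differ by at most $\lambda\tau_N^p\to0$. ∎

### A.3. Proofs for Section 3.2

*Proof of Theorem 3.4. The chain.* Fix $\theta>0$ with $(1+\theta)^{2T-2}<3/2$. Choose $\gamma>0$ and $2T-1$ disjoint closed intervals
$$[u_1,u_1+\gamma]\subset(2,2+\theta),\qquad[u_t,u_t+\gamma]\subset(\tfrac12,\tfrac12+\theta),\qquad[v_t,v_t+\gamma]\subset(\tfrac32,\tfrac32+\theta),$$
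where $2\le t\le T$. Put $v_1=u_1$. By the hypotheses and (3.1), there are $N_1<N_2<\cdots$ such that $h_j=\tau_{N_j}$ satisfies
$$\omega_{T-1}(h_j)\le\gamma2^{-j-2},\qquad2^{-j}\omega_{T-1}(h_j)\min(k_{N_j},N_j)\ge j.\tag{A.10}$$
For $j\ge1$, $\sigma\in\{0,1\}$ and $1\le t<T$, set
$$u_t^{j\sigma}=u_t+\gamma2^{-j}+\sigma\omega_{t-1}(h_j),\qquad v_t^{j\sigma}=v_t+\gamma2^{-j}+\sigma\omega_{t-1}(h_j).$$
Also put $u_T^{j\sigma}=u_T$ and $v_T^{j\sigma}=v_T$. Let $E$ consist of these points together with $0$ and $2$. We prescribe the following transitions:

- $u_t^{j\sigma}\to u_{t+1}^{j\sigma}$ and $v_t^{j\sigma}\to v_{t+1}^{j\sigma}$, each with probability $1/4$, for $t\le T-2$;
- $u_{T-1}^{j0}\to u_T$ and $v_{T-1}^{j1}\to v_T$, each with probability $\omega_{T-1}(h_j)/4$.

From every state, the remaining probability is distributed according to
$$\nu=\tfrac14(\delta_0+\delta_2)+\sum_{j\ge1}2^{-j-2}\big(\delta_{u_1^{j0}}+\delta_{u_1^{j1}}\big).$$
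As $K(x,\cdot)\ge\nu/2$, there is a unique invariant law $\mu\ge\nu/2$, and $|K^n(x,B)-\mu(B)|\le2^{-n}$ for all $x$ and $B$. Every state has positive $\mu$-mass. We start the chain from $\mu$.

Condition (a) holds because $0,2\in S(x)$, and (c) holds because $E$ is bounded. For (b), it suffices to compare states in the same interval, since other pairs are uniformly separated. Two such states with the same index $j$ are $\omega_{t-1}(h_j)$ apart, and their values of $Kf$ differ by at most $\omega_t(h_j)$. States with indices $j<j'$ are at least $\gamma2^{-j-2}$ apart, and their values of $Kf$ differ by at most $\gamma2^{-j}$. So (b) holds by (3.1).

*The true price.* Let $g$ be Lipschitz with values in $[0,1]$, equal to one on $\prod_t[u_t,u_t+\gamma]$ and on $\prod_t[v_t,v_t+\gamma]$, and zero on the rest of $E^T$. From each $u_1^{j\sigma}$ there is exactly one possible path which pays.

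By Markov's inequality, a law on $[0,2+\theta]$ with mean one gives mass at most $1/2$ to $[2,2+\theta]$. It gives mass at most $\frac23(1+\theta)$ to any point below $\frac12+\theta$ or above $\frac32$. Hence (A.4) yields
$$\pi^P(g)\le\tfrac12\big(\tfrac23\big)^{T-1}(1+\theta)^{T-1}.\tag{A.11}$$

*The estimate.* Let $Q_j$ be the unique martingale measure on the following binary tree. The first return is $0$ or $u_1^{j0}$. The state $u_1^{j0}$ is followed by $u_2^{j0}$ or $v_2^{j1}$. For $2\le t<T$, the state $u_t^{j0}$ is followed by $u_{t+1}^{j0}$ or $2$, and $v_t^{j1}$ is followed by $0$ or $v_{t+1}^{j1}$. The states $0$ and $2$ are followed by $0$ or $2$.

Both successors of $u_1^{j0}$ now lie on a paying path, so
$$\mathbb E_{Q_j}[g]\ge\tfrac12\big(\tfrac23\big)^{T-2}(1+\theta)^{-(T-1)}.$$
By the choice of $\theta$, this exceeds the bound (A.11) by a constant independent of $j$.

Obtain $R_j$ from $Q_j$ by changing the first return to $u_1^{j1}$ on the paths with $x_2=v_2^{j1}$. Then $\mathcal W^p(R_j,Q_j)\le h_j$. The measure $R_j$ has at most $2^T$ atoms $x$, and each satisfies $P(\{x\})\ge8^{-T}2^{-j}\omega_{T-1}(h_j)$.

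The geometric convergence of $K^n$ gives $\operatorname{Var}\hat P_N(\{x\})\le CP(\{x\})/N$, with $C$ depending only on $T$. By Chebyshev's inequality and (A.10), with probability tending to one all these atoms satisfy
$$k_{N_j}\hat P_{N_j}(\{x\})\ge k_{N_j}P(\{x\})/2\ge1.$$
On this event $R_j\le k_{N_j}\hat P_{N_j}$, so $Q_j\in\hat{\mathcal Q}_{N_j}$ by Lemma 2.1. ∎

The last proof hides dependence on a scale too fine for the sample to detect. A similar idea underlies the hardness of conditional independence testing [12].

*Proof of Theorem 3.5.* Let $E=\{0,\frac12,\frac32\}\cup[2,3]$ and $\nu=\frac12\delta_0+\frac12\mathrm{Leb}|_{[2,3]}$. Call $(a,b)$ *admissible* if $a,b:E\to[0,\frac14]$ are continuous, vanish outside $(2,2.1)$, and neither is identically zero. Let $\mathbf P_{a,b}$ be the law of the chain with initial law $\nu$ and kernel
$$K(x,\cdot)=a(x)\delta_{1/2}+b(x)\delta_{3/2}+(1-a(x)-b(x))\nu.$$
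This kernel dominates $\nu/2$ and is uniformly continuous in total variation. So the chain is uniformly ergodic and satisfies Assumption 3.1 with some modulus.

Let $g$ be a bounded Lipschitz function of $x_2$, equal to one at $\frac12$ and $\frac32$ and zero on the rest of $E$. We bound its price using Lemma A.2.

- If $ab\equiv0$, then $V_1\le\frac45$ on $(2,2.1)$ and $V_1=0$ elsewhere. Thus $V_1(x)\le2x/5$, and the price is at most $2/5$.
- If $a(x)b(x)>0$ for some $x$, then $V_1(x)=1$ and $V_1(0)=0$. The price is then at least $1/x>10/21$.

Let $B$ be an event determined by $r_1,\dots,r_N$. Coupling the transitions gives
$$|\mathbf P_{a,b}(B)-\mathbf P_{a',b'}(B)|\le N(\|a-a'\|_\infty+\|b-b'\|_\infty).\tag{A.12}$$
Moreover, $\mathbf P_{a,b}(B)$ is sequentially continuous under weak-$*$ convergence of $a$ and $b$ in $L^\infty(\lambda)$, where $\lambda=\nu+\delta_{1/2}+\delta_{3/2}$. To see this, expand the likelihood with respect to $\lambda^{\otimes N}$. It is a finite sum of fixed bounded functions multiplied by products $\prod_nf_n(r_n)$, with $f_n\in\{1,a,b\}$. These products converge weak-$*$, because they are uniformly bounded and product functions span a dense subspace of $L^1(\lambda^{\otimes N})$.

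Suppose that $\hat\theta_N$ is consistent for all admissible pairs. Choose an admissible pair $(a_0,b_0)$ and non-zero continuous functions $\psi_j:E\to[0,1]$, $j\ge1$, such that $a_0,b_0,\psi_1,\psi_2,\dots$ have pairwise disjoint supports in $(2,2.1)$. Put $N_0=1$, and let $s\in(0,1)$ be the mean of $\sin^+$ over a period.

Given $a_{j-1}$, $b_{j-1}$ and $N_{j-1}$, put $\eta_j=1/(8N_{j-1})$. The pair
$$(a_{j-1}+s\eta_j\psi_j,\ b_{j-1}+s\eta_j\psi_j)$$
has price above $10/21$. So there is $N_j>N_{j-1}$ such that, under this pair, the event $B_j=\{\hat\theta_{N_j}>3/7\}$ has probability greater than $3/4$. This pair is the weak-$*$ limit, as $m\to\infty$, of
$$\big(a_{j-1}+\eta_j\psi_j\sin^+(m\,\cdot),\ \ b_{j-1}+\eta_j\psi_j\sin^-(m\,\cdot)\big).$$
Let $(a_j,b_j)$ be the latter pair, with $m$ so large that $\mathbf P_{a_j,b_j}(B_j)>3/4$. By induction, $a_jb_j\equiv0$.

The supports are disjoint and $\eta_j\downarrow0$. Hence $(a_j,b_j)$ converges uniformly to an admissible pair $(a,b)$ with $ab\equiv0$, and both $\|a-a_j\|_\infty$ and $\|b-b_j\|_\infty$ are at most $1/(8N_j)$. By (A.12), $\mathbf P_{a,b}(B_j)\ge1/2$ for every $j$. But the price under $(a,b)$ is at most $2/5<3/7$, which contradicts consistency. ∎

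## References

1. J. Backhoff, D. Bartl, M. Beiglböck and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32, 2022.
2. J. Backhoff-Veraguas, D. Bartl, M. Beiglböck and M. Eder. Adapted Wasserstein distances and stability in mathematical finance. *Finance Stoch.* 24, 2020.
3. J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492.
4. L. Carassus and E. Lépinette. Pricing without no-arbitrage condition in discrete time. arXiv:2104.02688.
5. A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Adv. Appl. Probab.* 36, 2004.
6. Y. Dolinsky and H. M. Soner. Martingale optimal transport and robust hedging in continuous time. *Probab. Theory Related Fields* 160, 2014.
7. M. El Mansour and E. Lépinette. Robust discrete-time super-hedging strategies under AIP condition and under price uncertainty. *MathematicS In Action* 11, 193–212, 2022.
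8. H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*, 3rd edition. De Gruyter, 2011.
9. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
10. J. Obłój and J. Wiesel. Robust estimation of superhedging prices. *Ann. Statist.* 49, 508–530, 2021. Numbering follows arXiv:1807.04211.
11. A. Pichler. Evaluations of risk measures for different probability measures. *SIAM J. Optim.* 23, 2013.
12. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
13. D. Wozabal. Robustifying convex risk measures for linear portfolios: a nonparametric approach. *Oper. Res.* 62, 2014.
14. W. Zhang. Exact finite superhedging on conditional return supports under trading constraints. arXiv:2612.01659.
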